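# Error Bounds for Dropping Data in Randomized Designs: How Much Can the Controls Matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the error of the influence function approximation to data dropping for one OLS or just-identified IV coefficient whose treatment or instrument is randomized. The $D$ controls form an arbitrary fixed matrix, which may become singular when data are dropped. Given a sufficiently strong first stage, our bounds hold with high probability for all dropped sets at once. One version is computable and assumes nothing about the outcomes. For a linear outcome equation with i.i.d. subgaussian errors, dropping a small fraction $\alpha=M/N$ of the sample gives an error of order at most $\alpha\log(e+D/M)$, and this rate is attained. The logarithm disappears when all leverages are $O(1/\log D)$. For OLS with a regular unbounded tail of influence scores and small $D/N$, the exact worst-case change exceeds its approximation by at most order $\alpha^2\log^2(e/\alpha)+D\log N/N$. These guarantees are probabilistic, and are not certificates valid for every dataset.

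## 1 Introduction

Broderick, Giordano and Meager (2020), henceforth BGM, ask how far an estimate can move when a fraction $\alpha$ of the data is dropped. The exact answer is the Maximum Influence Perturbation (MIP). Their approximation to it, the AMIP, sums the most adverse influence scores. Their Theorem 1 bounds the error of this linearization for OLS and IV, one dropped set at a time, on the condition that the set carries a small part of the design matrix.

Consider a randomized trial analyzed with strata or household-size dummies. If one category has at most $\alpha N$ members, some admissible set empties it, and BGM's condition fails for that set. Their theorem then cannot exclude a MIP far above the AMIP. Yet the treatment effect usually remains identified, and the researcher knows something the theorem does not use: treatment was assigned at random.

We show that randomization can replace the condition on the controls altogether. Theorem 1 bounds the error for all dropped sets simultaneously, with explicit constants. Corollary 1 gives the rate $\alpha\log(e+D/M)$ under a linear model with subgaussian errors. It also shows that the ratio of MIP to AMIP tends to one as $\alpha\to0$, provided the influence scores are unbounded and either $D=O(M)$ or the leverages are $O(1/\log D)$. Theorem 2 gives a one-sided second-order bound for OLS under a further tail condition.

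The main step is a bound on the largest group Cook's distance that does not involve $N$. A union bound over dropped sets would cost $M\log(N/M)$, which is as large as the AMIP itself in Gaussian problems. We instead compare the adversary's deletion with a random one, in the manner of Clarkson and Shor (1989), and pay only $M\log(e+D/M)$. The same exponent appears in the set-pair inequality of Bollobás (1965).

The closest earlier work is Rubinstein and Hopkins (2025), who give deterministic certificates for OLS. They prove them tight for Gaussian noise and i.i.d. light-tailed regressors, when $M$ is below $\min(N/\sqrt D,N^2/D^2)$ up to logarithms. They also allow one categorical variable with polynomially large categories. Our bounds need neither a distribution for the controls nor this restriction on $M$, and they cover IV. In exchange they hold only with high probability, and they do not replace those certificates where the latter are tight. Azar, Feldman and Nadler (2025) bound the size of the change in OLS for i.i.d. samples. Moitra and Rohatgi (2023) audit arbitrary data in time exponential in the dimension. Konrad and Kuschnig (2026) obtain exact results with the adjustment for controls held fixed, whereas we refit it. Huang et al. (2024) exhibit failures of the AMIP.

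Section 2 gives an exact expression for the error. Section 3 states the bounds and shows what cannot be improved. The longer proofs are in the appendices.

## 2 The approximation and its error

We observe outcomes $y$, a regressor of interest $d$ and an instrument $z$, all in $\mathbb R^N$. For OLS, $z=d$. The controls form a fixed matrix $X$ with column space $V$ of dimension $D\ge1$. Let $H$ be the projection onto $V$, with leverages $h_n=H_{nn}$ and $h_{\max}=\max_n h_n$. Write $\tilde a=(I-H)a$, and let $\|a\|_{(M)}$ be the Euclidean norm of the $M$ entries of $a$ largest in magnitude.

Let $M=\alpha N$ be a positive integer. The set $W_\alpha$ contains the weight vectors $\vec w\in\{0,1\}^N$ with at most $M$ zeros. We write $T$ for the dropped set, $S$ for its complement, and $1_Sa$ for $a$ with its entries in $T$ set to zero.

**Definition 1.** Let $P_S$ be the projection onto $\{1_St:t\in V\}$ and let $Q_T=\operatorname{diag}(\vec w)-P_S$. The estimator is
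$$\hat\beta(\vec w)=\frac{z^\top Q_Ty}{z^\top Q_Td},\qquad \hat\beta=\hat\beta(\vec 1).$$
Put $J=\tilde z^\top\tilde d$ and $r=\tilde y-\hat\beta\tilde d$. The influence scores and the linear approximation are
$$\psi_n=\tilde z_nr_n/J,\qquad \hat\beta^{\rm lin}(\vec w)=\hat\beta-\sum_{n\in T}\psi_n .$$
The MIP is $\Psi_\alpha=\max_{W_\alpha}(\hat\beta(\vec w)-\hat\beta)$, and the AMIP is $\hat\Psi_\alpha=\max_{W_\alpha}(\hat\beta^{\rm lin}(\vec w)-\hat\beta)$.

By the Frisch–Waugh–Lovell theorem, $\hat\beta(\vec w)$ is the refitted coefficient on $d$, even if the retained controls are collinear. The following identity is a form of the classical deletion formula (Belsley, Kuh and Welsch, 1980).

**Lemma 1.** *Let $J\ne0$ and $\rho_T=\big(\sum_{n\in T}\tilde z_n\tilde d_n+\langle P_S\tilde z,P_S\tilde d\rangle\big)/J$. Then $z^\top Q_Td=J(1-\rho_T)$. If $\rho_T\neq1$, then*
$$\hat\beta(\vec w)-\hat\beta=\frac{\hat\beta^{\rm lin}(\vec w)-\hat\beta-\langle P_S\tilde z,P_Sr\rangle/J}{1-\rho_T}.\tag{2.1}$$

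*Proof.* Since $Q_T$ annihilates $V$, for any vectors $a$ and $a'$,
$$a^\top Q_Ta'=\tilde a^\top\tilde a'-\sum_{n\in T}\tilde a_n\tilde a'_n-\langle P_S\tilde a,P_S\tilde a'\rangle .$$
Apply this to $(z,d)$ and to $(z,y-\hat\beta d)$, using $\tilde z^\top r=0$. ∎

**Definition 2.** $\mathcal C(a)=\max_{|T|\le M}\|P_S\tilde a\|$.

The vector $P_S\tilde a$ is the change in the retained fitted values when the regression of $a$ on $X$ is rerun without $T$. Thus $\mathcal C(a)^2$ is a maximal group version of the distance of Cook (1977). The map $\mathcal C$ is a seminorm, and $\mathcal C(a)\le\|\tilde a\|$.

Lemma 1 contains BGM's rate for this coefficient. When $X_S$ has full rank, $\|P_S\tilde a\|^2=g^\top(X_S^\top X_S)^{-1}g$ with $g=\sum_{n\in T}x_n\tilde a_n$. In a bounded, well-conditioned problem of fixed dimension this is $O(M^2/N)$, so the error is $O(\alpha^2)$. Our task is to control $\mathcal C$ with no such conditions.

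## 3 Bounds on the error

### 3.1 A finite-sample bound for all dropped sets

A random vector $a$ is *$\sigma$-subgaussian* if $\mathbb E\exp(t^\top a)\le\exp(\sigma^2\|t\|^2/2)$ for all $t$.

**Assumption 1.** The instrument is $z=X\pi+\zeta$, where $\zeta$ is $\sigma_z$-subgaussian.

Independent binary assignment satisfies this with $\sigma_z=1/2$ whenever the assignment probabilities lie in $V$. An example is assignment with stratum-specific probabilities when $X$ contains the stratum dummies.

**Definition 3.** Fix $\delta\in(0,1)$ and any $\sigma$-subgaussian vector $\varepsilon$, which may depend on $\zeta$. The choice $\varepsilon=0$, $\sigma=0$ is allowed. Put
$$b^2=6\big\{M\log(6+3D/M)+\log(2/\delta)\big\},$$
$$\rho=\frac{(\|\tilde z\|_{(M)}+\sigma_zb)\,\|\tilde d\|}{|J|},\qquad \mathcal E=\frac{\sigma_zb\,(\sigma b+\|r-\tilde\varepsilon\|)}{|J|}.$$

**Theorem 1.** *Under Assumption 1, for any controls, the following holds with probability at least $1-\delta$. For all $y$ and $d$ with $J\neq0$ and $\rho<1$, and all $\vec w\in W_\alpha$, the estimator $\hat\beta(\vec w)$ is defined and*
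$$|\hat\beta(\vec w)-\hat\beta^{\rm lin}(\vec w)|\le\frac{\mathcal E+\rho\,|\hat\beta^{\rm lin}(\vec w)-\hat\beta|}{1-\rho},\qquad \frac{\hat\Psi_\alpha-\mathcal E}{1+\rho}\le\Psi_\alpha\le\frac{\hat\Psi_\alpha+\mathcal E}{1-\rho}.$$
*The statement remains true under either of the following changes.*

*(a) If $\zeta$ and $\varepsilon$ each have independent entries, take $b^2=C_\delta M(1+h_{\max}\log 2D)$, where $C_\delta$ depends only on $\delta$.*

*(b) If $\varepsilon$ satisfies only $\mathbb E\varepsilon\varepsilon^\top\preceq\sigma^2I$, replace $\sigma b$ in $\mathcal E$ by $\sigma\sqrt{2e(M+1)D/\delta}$.*

*Proof.* By Lemma 2 in Appendix A, with probability at least $1-\delta$ we have $\mathcal C(z)=\mathcal C(\zeta)\le\sigma_zb$ and $\mathcal C(\varepsilon)\le\sigma b$, or the bound in (b). This event does not involve $y$ or $d$. On it, $\mathcal C(r)\le\mathcal C(\varepsilon)+\|r-\tilde\varepsilon\|$, so Cauchy–Schwarz gives
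$$|\rho_T|\le\rho,\qquad |\langle P_S\tilde z,P_Sr\rangle/J|\le\mathcal E\qquad\text{for all }|T|\le M.$$
The error bound and the upper bound on $\Psi_\alpha$ follow from (2.1). For the lower bound, evaluate (2.1) at the set attaining $\hat\Psi_\alpha$, and use $\Psi_\alpha\ge0$ when $\hat\Psi_\alpha<\mathcal E$. ∎

With $\varepsilon=0$, every quantity in the bound is known from the data and the design. The outcomes may then be heavy-tailed, misspecified, or affected by other units' assignments. For OLS with $J\asymp N$, the term $\mathcal E$ is of order $\sqrt{\alpha\log(e+D/M)}$ times the residual standard deviation. BGM show that the AMIP is at most about $\sqrt\alpha$ times the noise. In a randomized design, the exact MIP therefore obeys a bound of the same kind.

A model for the outcomes improves $\sqrt\alpha$ to $\alpha$.

**Assumption 2.** The outcomes are $y=\beta d+X\gamma+\varepsilon$. The pairs $(\zeta_n,\varepsilon_n)$ are i.i.d. from a fixed law, with means zero, $\mathbb E\zeta_n\varepsilon_n=0$ and $\mathbb E\varepsilon_n^2(1+\zeta_n^2)<\infty$.

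**Corollary 1.** *Consider a sequence of problems with arbitrary controls satisfying Assumptions 1 and 2. Suppose that $\alpha\to0$, that $\|\tilde d\|^2=O_P(N)$, and that $J\ge cN$ with probability tending to one for some $c>0$. Put*
$$L=\min\{\log(e+D/M),\ 1+h_{\max}\log 2D\}.$$

*(a) If $\varepsilon_n$ is subgaussian, then $\max_{W_\alpha}|\hat\beta(\vec w)-\hat\beta^{\rm lin}(\vec w)|=O_P(\alpha L)$.*

*(b) Suppose $-\zeta_n\varepsilon_n$ is unbounded above. If $\varepsilon_n$ is subgaussian and $L$ is bounded, or if $D$ is bounded, then $\Psi_\alpha/\hat\Psi_\alpha\to1$ in probability.*

The proof is in Appendix B. The quantity $L$ is bounded for any controls once $D=O(M)$. It is also bounded for every $M$ when $h_{\max}=O(1/\log D)$. This includes a set of dummies whose categories have at least $\log N$ members each, although the adversary can then empty many categories.

### 3.2 When is the AMIP accurate to second order?

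A dropped set can gain order $\alpha$ by concentrating on a small category. When the scores have an unbounded tail, doing so forfeits the larger scores available elsewhere. The next result shows that the worst set then gains much less than the uniform bound allows.

**Theorem 2.** *Consider OLS under Assumptions 1 and 2, with $\varepsilon_n$ subgaussian. Suppose that $\bar F(s)=\mathbb P(-\zeta_n\varepsilon_n>s)$ is positive for all $s$, and that $\bar F(s-1/s)\le K\bar F(s)$ for some $K$ and all large $s$. For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$ and the law of $(\zeta_n,\varepsilon_n)$, with the following property. If $\alpha\le c$ and $D\le cN$, then for any controls, with probability at least $1-\delta$,*
$$\Psi_\alpha\le\hat\Psi_\alpha+C\Big\{\alpha^2\log^2(e/\alpha)+\frac{D\log N}{N}\Big\}.$$

The proof is in Appendix C. The tail condition holds for Gaussian errors independent of a binary or Gaussian treatment. The bound is useful when $D\log N$ is small relative to $M$. It is one-sided, in the direction needed to rule out hidden fragility. As BGM observe, refitting gives a lower bound on the MIP directly.

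### 3.3 Where caution is needed

The following examples, proved in Appendix D, show the limits of these results.

**Proposition 1.** *Consider OLS with $\alpha\to0$ and $M\to\infty$. Each statement holds with probability tending to one.*

*(a) Let $z$ and $y$ be independent standard Gaussian vectors, and let $1\le D\le N/2$. For some controls of rank at most $D$,*
$$\max_{W_\alpha}|\hat\beta(\vec w)-\hat\beta^{\rm lin}(\vec w)|\ge c\,\alpha\log(e+D/M),$$
*where $c>0$ is an absolute constant.*

*(b) Let all entries of $z$ and $y$ be independent random signs. For a single dummy control with $h_{\max}\to0$, we have $\Psi_\alpha/\hat\Psi_\alpha\ge4/3-o(1)$.*

*(c) Let the entries of $z$ be independent random signs, and let $M$ be even. For a single control and a fixed $y\in\{0,1\}^N$, we have $\hat\Psi_\alpha=O(\alpha)$ but $\Psi_\alpha\ge(1/3-o(1))\sqrt\alpha$.*

By (a), the rate $\alpha\log(e+D/M)$ is the best possible over all controls. In particular, BGM's $O(\alpha^2)$ rate cannot hold uniformly. By (b), unboundedness cannot be dropped from Corollary 1(b) or Theorem 2, and the AMIP can miss by a constant factor for binary outcomes. By (c), the order $\sqrt\alpha$ cannot be improved for arbitrary outcomes.

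## 4 Conclusion

For a randomized treatment or instrument, the error of the data-dropping approximation can be bounded over all dropped sets without any condition on the controls. Under a linear model with subgaussian errors, the worst controls cost a factor $\log(e+D/M)$, and low leverage removes that factor. We have treated one coefficient with one instrument and have not covered refitted standard errors. We also do not know whether low leverage allows the term $D\log N/N$ in Theorem 2 to be reduced.

## Appendix A  The largest group Cook's distance

**Lemma 2.** *Let $a$ be a random vector and let $\delta\in(0,1)$.*

*(i) If $a$ is $1$-subgaussian, then with probability at least $1-\delta$,*
$$\mathcal C(a)^2\le6\{M\log(6+3D/M)+\log(1/\delta)\}.$$

*(ii) If $\mathbb Eaa^\top\preceq I$, then $\mathbb E\,\mathcal C(a)^2\le e(M+1)D$.*

*(iii) If $a$ is $1$-subgaussian with independent entries, then with probability at least $1-\delta$,*
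$$\mathcal C(a)^2\le C_\delta M(1+h_{\max}\log2D).$$

### A.1 Two standard bounds

Let $a$ be $1$-subgaussian, let $0\preceq A\preceq I$, and let $0<\theta<1/2$. Following Hsu, Kakade and Zhang (2012), introduce an independent standard Gaussian vector $g$. Then
$$\mathbb Ee^{\theta a^\top Aa}=\mathbb Ee^{\sqrt{2\theta}\,g^\top A^{1/2}a}\le\det(I-2\theta A)^{-1/2}.$$
Since $1-3\lambda/4\ge4^{-\lambda}$ on $[0,1]$, this gives
$$\mathbb E\exp\big(\tfrac38a^\top Aa\big)\le2^{\operatorname{tr}A}.\tag{A.1}$$

Next let each scalar $\xi_n$ be $\sqrt{v_n}$-subgaussian, with $v_n\le v$. The same calculation and Jensen's inequality give
$$\mathbb E\,e^{\xi_n^2/4v}-1\le\frac{v_n}{2v},\qquad \|\xi\|_{(M)}^2\le4vM\log\Big(1+\frac1M\sum_n\big(e^{\xi_n^2/4v}-1\big)\Big).\tag{A.2}$$
In particular, $\mathbb E\|\xi\|_{(M)}^2\le CvM\log(e/\alpha)$.

### A.2 Comparison with random deletion

Let $R$ contain each index independently with probability $p$, and put $q=1-p$. Fix $T$ with $|T|\le M$. Then $\mathbb P(R\cap T=\emptyset)\ge q^M$.

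For any set $R$,
$$\|P_R\tilde a\|^2=\max_{t\in V}\sum_{n\in R}(2t_n\tilde a_n-t_n^2).$$
Insert the $t$ that is optimal for $S$. Given $R\cap T=\emptyset$, each $n\in S$ lies in $R$ with probability $p$. Hence
$$\mathbb E_R\big[\|P_R\tilde a\|^2\,\big|\,R\cap T=\emptyset\big]\ge p\,\|P_S\tilde a\|^2.\tag{A.3}$$
Apply Jensen's inequality and maximize over $T$. For every realization of $a$,
$$q^M\exp\big(\tfrac38p\,\mathcal C(a)^2\big)\le\mathbb E_R\exp\big(\tfrac38\|P_R\tilde a\|^2\big).\tag{A.4}$$

*Proof of (i).* Let $U$ be an orthonormal basis matrix for $V$, with rows $u_n^\top$, so that $\|u_n\|^2=h_n$. For $t\in V$ we have $P_Rt=1_Rt$. Therefore $\operatorname{tr}(P_RH)=\|P_RU\|_F^2=\sum_{n\in R}h_n$, and
$$\operatorname{tr}\big((I-H)P_R(I-H)\big)\le D-\sum_{n\in R}h_n=\sum_{n\notin R}h_n .$$
By (A.1) and $2^h-1\le h$ on $[0,1]$, the right side of (A.4) has expectation at most
$$\prod_n\big(1+q(2^{h_n}-1)\big)\le e^{qD}.$$
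Markov's inequality now gives, with probability at least $1-\delta$,
$$\tfrac38p\,\mathcal C(a)^2\le qD+M\log(1/q)+\log(1/\delta).$$
Take $q=M/(2M+D)$, so that $p\ge1/2$ and $qD\le M$. ∎

*Proof of (ii).* Take $p=1/(M+1)$, so that $q^M\ge1/e$. By (A.3), $\mathcal C(a)^2\le e(M+1)\,\mathbb E_R\|P_R\tilde a\|^2$. For each $R$, $\mathbb E\|P_R\tilde a\|^2\le D$. ∎

### A.3 Proof of (iii)

Write $\tau=h_{\max}$ and $L_0=1+\tau\log2D$. We use Lemma 3.4 of Tropp (2012): independent symmetric random matrices $Y_n$ satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_nY_n\Big)\le\operatorname{tr}\exp\Big(\sum_n\log\mathbb Ee^{Y_n}\Big).$$
Suppose the $\lambda_n\ge0$ are independent, with $\mathbb Ee^{\lambda_nh_n}-1\le\kappa h_n$. Then $\mathbb Ee^{\lambda_nu_nu_n^\top}\preceq I+\kappa u_nu_n^\top$. Since $\sum_nu_nu_n^\top=I$, we obtain
$$\mathbb E\exp\Big\|\sum_n\lambda_nu_nu_n^\top\Big\|\le De^{\kappa}.\tag{A.5}$$

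*Step 1: vectors of bounded norm.* Let $B$ be the maximum of $|\sum_{n\in T}t_n\tilde a_n|$ over $|T|\le M$ and unit vectors $t\in V$. By Cauchy–Schwarz,
$$B\le\sqrt M\,\Big\|\sum_na_n^2u_nu_n^\top\Big\|^{1/2}+\|Ha\|_{(M)}.$$
Apply (A.5) with $\lambda_n=a_n^2/4\tau$ and $\kappa=1/2\tau$. With probability at least $1-\delta/3$, the matrix norm is at most $2+4\tau\log(3D/\delta)$.

The entry $(Ha)_n$ is $\sqrt{h_n}$-subgaussian. So (A.2) with $v=\tau$ gives, with probability at least $1-\delta/3$,
$$\|Ha\|_{(M)}^2\le4\tau M\log\Big(1+\frac{3D}{2\tau M\delta}\Big).$$
Since $\tau\log(1/\tau)\le1$, on these two events $B^2\le C_\delta ML_0$.

*Step 2: the directions that deletion can hide.* Draw $R$ with $\log(1/q)=\frac43L_0$, and let $G_R=\sum_{n\notin R}u_nu_n^\top$. Let $V_R\subseteq V$ be the image under $U$ of the eigenspaces of $G_R$ with eigenvalue above $3/4$.

Given $R\cap T=\emptyset$, we have $G_R=\sum_{n\in T}u_nu_n^\top+G'$, where $G'$ collects the random deletions from $S$. Apply (A.5) with $\lambda_n=\mathbf 1\{n\in S\setminus R\}\log(1/q)/\tau$ and $\kappa=1/\tau$. This gives
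$$\mathbb P(\|G'\|>3/4)\le De^{(1-L_0)/\tau}=1/2.$$
The sum over $T$ has rank at most $M$. Hence, for every $|T|\le M$,
$$\mathbb P(R\cap T=\emptyset,\ \dim V_R\le M)\ge q^M/2.\tag{A.6}$$

Let $\mathcal C_R$ be the largest norm of the projection of $\tilde a$ onto $1_{S'}V_R$, over all sets $S'$ omitting at most $M$ indices. The argument for (A.4) applies to any subspace. Using it for $V_R$ with sampling probability $1/2$, and then using (A.1), we find for each fixed $R$ that
$$\mathbb E\exp\big(\tfrac3{16}\mathcal C_R^2\big)\le2^{M+\dim V_R}.$$
So with probability at least $1-\delta/3$ over $a$,
$$\mathbb E_R\big[\mathbf 1\{\dim V_R\le M\}\exp(\tfrac3{16}\mathcal C_R^2)\big]\le3\cdot4^M/\delta .$$
On this event, (A.6) shows that every $T$ has a disjoint $R$ with $\exp(\tfrac3{16}\mathcal C_R^2)\le6\cdot4^Mq^{-M}/\delta$. For that $R$, $\mathcal C_R^2\le C_\delta ML_0$.

*Step 3: combining the two.* Fix $T$ and such an $R$. Choose $t\in V$ with $1_St=P_S\tilde a$, and put $m=\|P_S\tilde a\|$. Write $t=t_1+t_2$, where $t_1\in V_R$ and $t_2\in V$ is orthogonal to $V_R$.

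The form $\|1_Rt\|^2$ has matrix $I-G_R\succeq0$ in the basis $U$. Therefore $\|t_2\|\le2\|1_Rt\|\le2m$, and so $\|1_St_1\|\le3m$. Since $t_2^\top\tilde a=0$,
$$m^2=\langle1_St_1,\tilde a\rangle-\sum_{n\in T}t_{2,n}\tilde a_n\le3m\,\mathcal C_R+2mB.$$
Thus $m\le3\mathcal C_R+2B$, which proves (iii). ∎

## Appendix B  Proof of Corollary 1

We have $\hat\beta-\beta=\zeta^\top(I-H)\varepsilon/J$. The terms $\zeta_n\varepsilon_m$ in the numerator are centered and uncorrelated, so its variance is $O(N)$. Hence
$$\|r-\tilde\varepsilon\|=|\hat\beta-\beta|\,\|\tilde d\|=O_P(1).$$
Put $\ell=\log(e/\alpha)$. Since $D\le N$, we have $L=O(\ell)$, and (A.2) gives $\rho=O_P(\sqrt{\alpha\ell})$.

(a) Use the smaller of the two values of $b$ in Theorem 1, so that $J\mathcal E=O_P(ML)$. By (A.2),
$$|\hat\beta^{\rm lin}(\vec w)-\hat\beta|\le\|\tilde z\|_{(M)}\|r\|_{(M)}/J=O_P(\alpha\ell)$$
uniformly in $\vec w$. The product of this bound with $\rho$ is $o_P(\alpha)$, which proves (a).

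(b) In both cases $J\mathcal E=O_P(M)$, using Theorem 1(b) when $D$ is bounded. Also $D=o(N)$, because $D\le h_{\max}N$ and $\alpha\to0$. Therefore
$$\|\tilde z-\zeta\|^2+\|r-\varepsilon\|^2=O_P(D)=o_P(N).$$
Fix $\lambda>0$. For some $K'$, a positive fraction of the observations have $-\zeta_n\varepsilon_n>\lambda+1$ and $|\zeta_n|+|\varepsilon_n|\le K'$. All but $o_P(N)$ of them have $-\tilde z_nr_n>\lambda$. Since $\alpha\to0$, we get $J\hat\Psi_\alpha\ge\lambda M$ with probability tending to one. As $\lambda$ is arbitrary, $\mathcal E/\hat\Psi_\alpha\to0$ in probability, and Theorem 1 completes the proof. ∎

## Appendix C  Proof of Theorem 2

Put $\xi=-\varepsilon$, $\ell=\log(e/\alpha)$ and $\mathcal R=N\alpha^2\ell^2+D\log N$. Below, $\lesssim$ hides constants depending on $\delta$ and the law. Each of the finitely many random bounds holds outside an event whose probability is a small multiple of $\delta$. Note that $N\ge1/c$.

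### C.1 Reduction to two inequalities

We have $J=\|\zeta\|^2-\|H\zeta\|^2\gtrsim N$. By Lemma 2(i) and (A.2), $J_T=z^\top Q_Tz$ satisfies $0\le J-J_T\lesssim M\ell$ for all $|T|\le M$. As in Appendix B, $|\hat\beta-\beta|\lesssim N^{-1/2}$, so $|\hat\beta-\beta|M\ell\lesssim\mathcal R$. Also $\|H\zeta\|^2+\|H\xi\|^2\lesssim D$.

Direct calculation gives
$$J_T\big(\hat\beta(\vec w)-\hat\beta\big)=\sum_{n\in T}\zeta_n\xi_n+\zeta^\top P_S\xi-\zeta^\top H\xi+(\hat\beta-\beta)(J-J_T).$$
Let $T_0$ index the $M$ largest products $\zeta_n\xi_n$, with ties broken at random. Let $\Theta$ be their sum and $\hat s$ the smallest of them. By (A.2), $|\Theta|\lesssim M\ell$. It therefore suffices to prove
$$\max_{|T|\le M}\Big(\sum_{n\in T}\zeta_n\xi_n+\zeta^\top P_S\xi\Big)\le\Theta+C\mathcal R\qquad\text{and}\qquad J\hat\Psi_\alpha\ge\Theta-C\mathcal R.\tag{C.1}$$

### C.2 The second inequality

We have $J\hat\Psi_\alpha\ge-\sum_{n\in T_0}\tilde z_nr_n$, and $-r=\tilde\xi+(\hat\beta-\beta)\tilde z$. Expanding the product gives
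$$J\hat\Psi_\alpha\ge\Theta-\|H\zeta\|\,\|H1_{T_0}\xi\|-\|H\xi\|\,\|H1_{T_0}\zeta\|-C\mathcal R.$$
The vector $a=1_{T_0}\xi$ is exchangeable, so $\mathbb Eaa^\top=(\mu-\nu)I+\nu\vec1\vec1^\top$ with $|\nu|\le\mu\lesssim1$. Moreover,
$$N(N-1)|\nu|\le\mathbb E\|a\|_1^2\le M\,\mathbb E\|\xi\|_{(M)}^2\lesssim M^2\ell .$$
Hence $\mathbb E\|Ha\|^2\le2\mu D+N|\nu|\lesssim\mathcal R$. The same bound holds for $1_{T_0}\zeta$, and the inequality follows.

### C.3 The first inequality

Let $s_0=\inf\{s:\bar F(s)\le C_1\alpha\}$. For $C_1$ large, Chebyshev's inequality gives $\hat s\ge s_0$ with the required probability. Since $\bar F$ is positive everywhere, $s_0$ is as large as we wish when $c$ is small.

Put $\omega=(\zeta+\xi)/2$. By polarization,
$$\zeta^\top P_S\xi\le\|P_S\omega\|^2=\max_{t\in V}\sum_{n\in S}(2t_n\omega_n-t_n^2).$$
Also $\Theta=\hat sM+\sum_n(\zeta_n\xi_n-\hat s)_+$ and $\hat s\ge0$. So the maximum in (C.1) is at most $\Theta+\sup_{t\in V}\sum_nG_n(t_n,\hat s)$, where for scalars $t$ and $s$,
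$$G_n(t,s)=\max(g,v)-g_+,\qquad g=\zeta_n\xi_n-s,\qquad v=2t\omega_n-t^2.$$

*An exponential moment.* We claim that, for some constant $\theta>0$,
$$\mathbb Ee^{\theta G_n(t,s)}\le1+C\alpha^2\ell\qquad\text{for all }t\in\mathbb R,\ s\ge s_0.\tag{C.2}$$
Drop the index $n$. From the definition,
$$G\le v_+\le\omega^2,\qquad|G|\le|v|,\qquad G\le v+|v|\,\mathbf 1\{g>-|v|\}.$$
Fix $\theta_0\le1$ with $\mathbb Ee^{2\theta_0\omega^2}<\infty$, and let $\theta\le\theta_0$.

First let $|t|>t_0\ge2$. Outside the event $A=\{|\omega|>t_0/4\}\cup\{g>-1\}$, we have $G\le-1$. Therefore
$$\mathbb Ee^{\theta G}-1\le\theta\Big(-\tfrac12\mathbb P(A^c)+\mathbb E\big[\omega^2e^{\theta_0\omega^2}\mathbf 1_A\big]\Big).$$
This is negative once $t_0$ and $s_0$ are large, whatever the value of $\theta$. Fix such a $t_0$.

Now let $|t|\le t_0$. Then $|v|\le|t|Y$, where $Y=2|\omega|+t_0$ has subgaussian tails. Splitting according to the size of $|v|$ gives
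$$\mathbf 1\{g>-|v|\}\le\mathbf 1\{g>-1/s\}+s|v|\,\mathbf 1\{g>-s/2\}+2|v|/s.$$
By the tail condition, the first event has probability at most $KC_1\alpha$. So $\mathbb E[Y\mathbf 1\{g>-1/s\}]\lesssim\alpha\sqrt\ell$. Since $\mathbb Ev=-t^2$,
$$\mathbb EG\le-t^2+C|t|\alpha\sqrt\ell+t^2\Big(s\,\mathbb E\big[Y^2\mathbf 1\{\zeta\xi>s/2\}\big]+2\,\mathbb EY^2/s\Big).$$
The product $\zeta\xi$ has exponential tails, so the last bracket is at most $1/4$ when $s_0$ is large.

Use $e^x\le1+x+\frac12x^2e^{x_+}$, and choose $\theta$ with $\theta\,\mathbb E[Y^2e^{\theta_0\omega^2}]\le1/2$. Then
$$\mathbb Ee^{\theta G}\le1+\theta\big(-t^2/2+C|t|\alpha\sqrt\ell\big).$$
Maximizing over $t$ proves (C.2).

*A union bound.* With the required probability, $\max_n(|\zeta_n|+|\xi_n|)\le N$, and then $\hat s\le N^2$. On this event, and for $s\in[s_0,N^2]$, the function $G_n$ is constant in $t$ for $|t|\ge3N$. It is $7N$-Lipschitz in $t$ and $1$-Lipschitz in $s$.

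Clip each $t_n$ to $[-3N,3N]$ and round it down to a multiple of $N^{-2}$. Round $\hat s$ down to the grid $s_0+N^{-1}\mathbb Z$. Together these operations change $\sum_nG_n$ by at most $8$.

The rounded vector is determined by the position of $t\in V$ relative to $O(N^4)$ fixed hyperplanes. In dimension $D$, it therefore takes at most $N^{CD}$ values, all nonrandom. Independence, (C.2) and a union bound over these values and the grid give
$$\sup_{t\in V}\sum_nG_n(t_n,\hat s)\lesssim N\alpha^2\ell+D\log N\le\mathcal R.$$
This proves (C.1). ∎

## Appendix D  Proof of Proposition 1

In each example $J\asymp N$ and $\hat\beta=O_P(N^{-1/2})$. For OLS, $\rho_T\ge0$, and in these examples $\rho_T<1$. By (2.1), if $\sum_{n\in T}\psi_n$ and $\langle P_S\tilde z,P_Sr\rangle$ are both positive, the absolute error is at least $\langle P_S\tilde z,P_Sr\rangle/J$.

When the only control is the dummy of a cell with $m$ points, and $T$ is a proper subset of the cell,
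$$\langle P_S\tilde z,P_Sr\rangle=\frac{(\sum_{n\in T}\tilde z_n)(\sum_{n\in T}r_n)}{m-|T|}.\tag{D.1}$$

(a) Let $\lambda$ be a large absolute constant. If $D\le\lambda M$, take one cell of $M$ points and drop those with $z_n>0$ and $y_n>0$. By the law of large numbers, $\sum_T\tilde z_n$, $\sum_Tr_n$ and $\sum_T\tilde z_nr_n$ are positive and of order $M$. So (D.1) is positive and of order $M$.

If $D>\lambda M$, take dummies for $D$ disjoint pairs. Let $\Delta_ja$ be the difference of $a$ within pair $j$, divided by $\sqrt2$. Choose $\eta$ with $\mathbb P(\Delta_jz\ge\eta)^2=2M/D$, so that $\eta^2\gtrsim\log(D/M)$. With probability tending to one, at least $M$ pairs have $\Delta_jz\ge\eta$ and $\Delta_jy\ge\eta$. Drop one point from each of $M$ such pairs.

Each of these pairs contributes $\Delta_jz\,\Delta_jr/2$ to both $\sum_T\tilde z_nr_n$ and $\langle P_S\tilde z,P_Sr\rangle$, and the other pairs contribute nothing. Since $\Delta_jr=\Delta_jy+o_P(1)$ uniformly in $j$, each contribution is at least $\eta^2/4$.

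(b) Take one cell of $4M$ points. Uniformly in $n$, $\tilde z_n=z_n+o_P(1)$ and $r_n=y_n+o_P(1)$. Hence $J=(1+o_P(1))N$ and $\hat\Psi_\alpha=(1+o_P(1))\alpha$.

Drop the points of the cell with $z_n=1$ and $y_n=-1$, stopping at $M$. Then $|T|=(1+o_P(1))M$, and (D.1) equals $-(1/3+o_P(1))M$. Since $\rho_T=O_P(\alpha)$, (2.1) gives a change of $(4/3+o_P(1))\alpha$.

(c) Partition the sample into sets $A_1,A_2,A_3$ with $|A_1|=M/2$ and $|A_2|=M$. Let $y$ be the indicator of $A_3$. Let the control $x$ equal $\Lambda$ on $A_1$, $M^{-1/2}$ on $A_2$, and $N^{-1/2}$ on $A_3$.

As $\Lambda\to\infty$ with $N$ fixed, $H$ tends to the projection onto the indicator of $A_1$. Take $\Lambda$ so large that the difference has operator norm at most $N^{-1}$. Then $\tilde z$ and $r$ have bounded entries and $J=(1+o_P(1))N$, so $\hat\Psi_\alpha=O(\alpha)$.

Drop $A_1$ and the points of $A_2$ with $z_n=1$, stopping at $M/2$ of the latter. Up to factors $1+o_P(1)$,
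$$\|1_Sx\|^2=3/2,\qquad\langle1_Sx,\tilde z\rangle=-\sqrt M/2,\qquad\langle1_Sx,r\rangle=\sqrt N.$$
Thus $\langle P_S\tilde z,P_Sr\rangle=-(1/3+o_P(1))\sqrt{MN}$ and $\rho_T=O_P(\alpha)$. By (2.1), the change is $(1/3+o_P(1))\sqrt\alpha$. ∎
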